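\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\hB}{\hat B}
\newcommand{\hC}{\hat C}
\newcommand{\pmat}[1]{\begin{pmatrix}#1\end{pmatrix}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}

\title{On the Exact Convergence Region and the Worst-Case Optimal Parameters of GSOR for Double Saddle-Point Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the three-parameter generalized successive overrelaxation (GSOR) method of Huang, Dai, Orban, and Saunders for double saddle-point problems with two positive definite blocks and a constraint block of full row rank. We replace their sufficient convergence conditions by a necessary and sufficient one. Given bounds on the spectra of two preconditioned Schur complements, we then characterize the worst-case convergence factor of every parameter choice for which it is less than one. The three parameters that minimize this factor are unique, and we give them and the minimum in closed form. With these parameters, GSOR satisfies an explicit error bound that is independent of the dimensions, and its rate depends on the square roots of both relevant condition numbers. No commutativity is assumed.
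\end{abstract}

\noindent\textbf{Key words.} double saddle-point systems, successive overrelaxation, convergence factor, optimal parameters, matrix inequalities.

\medskip
\noindent\textbf{AMS subject classifications.} 65F10, 65F50.

\section{Introduction}

This paper concerns the iterative solution of
\begin{equation}\label{sys}
\pmat{A & B^T & C^T\\ B & 0 & 0\\ C & 0 & -D}\pmat{x\\y\\z}=\pmat{f\\g\\h}.
\end{equation}
Throughout, $A\in\R^{n\times n}$ and $D\in\R^{p\times p}$ are symmetric positive definite (SPD), the rank of $B\in\R^{m\times n}$ is $m\ge1$, and $C\in\R^{p\times n}$ is arbitrary. Such systems occur in liquid crystal director modeling \cite{RG} and in coupled Stokes--Darcy flow \cite{CMX}. Bradley and Greif \cite{BG} classify double saddle-point systems in general.

If the third block row and column are absent, the relaxation theory is well developed. Bai, Parlett, and Wang \cite{BPW} introduced a two-parameter GSOR method for that case and determined its optimal parameters and optimal convergence factor. Bai and Wang \cite{BW} extended the method to inexact solves and a nonzero $(2,2)$ block. The closely related inexact Uzawa iteration was analyzed by Bramble, Pasciak, and Vassilev \cite{BPV}, Zulehner \cite{Zul}, and Notay \cite{Not}. These works treat all multipliers as one block.

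For \eqref{sys} itself, Beik and Benzi \cite{BB18} studied block preconditioners, and Benzi and Beik \cite{BB19} studied Uzawa-like and block SOR iterations. Makhdomi, Salkuyeh, and Ahmadnasab \cite{MSA} recently proposed a two-parameter splitting that requires solves with $A$ plus a multiple of $B^TB$. They give a convergence criterion in terms of the eigenvectors of the iteration matrix and estimate the parameters from traces.

The closest work is that of Huang, Dai, Orban, and Saunders \cite{HDOS}. Their GSOR method has parameters $\omega,\tau,\theta$ and uses one solve per step with each of $A$, $D$, and a chosen SPD matrix $P$. Put $S=BA^{-1}B^T$, and let $\mu_{\max}$ and $\nu_{\max}$ be the largest eigenvalues of $P^{-1}S$ and $D^{-1}CA^{-1}C^T$. Their main theorem states that the method converges if $0<\theta<2$ and
\begin{equation}\label{old}
0<\omega<\frac{4(2-\theta)}{(2-\theta)(2+\tau\mu_{\max})+2\theta\nu_{\max}},
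\qquad
0<\tau<\frac{4(\omega+\theta-\omega\theta)}{\omega\theta\mu_{\max}}.
\end{equation}
The theorem gives no convergence factor, and the choice of the parameters is left open in \cite{HDOS}. We are not aware of a later solution. One obstacle is that $A^{-1}B^TP^{-1}B$ and $A^{-1}C^TD^{-1}C$ need not commute, so the iteration does not decouple into scalar recurrences as it does in \cite{BPW}.

We first find the exact convergence region of each system, among all nonzero real parameters (Theorem~\ref{thm:region}). For $0<r<1$ with $|1-\omega|\le r^2$ and $|1-\theta|<r$, we then show that two matrix inequalities decide whether the convergence factor is at most $r$ (Theorem~\ref{thm:rate}).

Our main result concerns the class of all systems for which the eigenvalues of $P^{-1}S$ lie in $[\mu_1,\mu_2]$ and $\nu_{\max}\le\nu$, where $\mu_1,\nu>0$. Write $\kappa=\mu_2/\mu_1$ and $\rho_0=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Theorem~\ref{thm:opt} shows that the smallest worst-case convergence factor over this class is
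\begin{equation}\label{rstar}
r_*=\frac{\rho_0+\sqrt{\rho_0^2+2\nu}}{1+\sqrt{1+2\nu}},
\end{equation}
and that it is attained only by
\begin{equation}\label{parstar}
\omega_*=1-r_*^2,\qquad
\tau_*=\sqrt{\frac{1+2\nu}{\mu_1\mu_2}},\qquad
\theta_*=\frac{2}{1+\sqrt{1+2\nu}}.
\end{equation}
The quantity $1/(1-r_*)$ has order $\sqrt{\kappa(1+\nu)}$. For the Uzawa-like choice $\omega=1$, the corresponding worst-case quantity is at least $\kappa(1+\nu)/2$. Finally, Theorem~\ref{thm:norm} bounds the error at every step under \eqref{parstar}, uniformly over the class.

Section~\ref{sec:method} recalls the method, and section~\ref{sec:conv} determines its convergence region. Section~\ref{sec:opt} treats the convergence factor and the optimal parameters. The error bound is proved in section~\ref{sec:norm}. Section~\ref{sec:num} evaluates the formulas for the test problems of \cite{HDOS}, and section~\ref{sec:con} concludes.

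\subsection*{Notation}
We write $\rho(X)$ for the spectral radius of $X$, $X^*$ for its conjugate transpose, and $\im X=(X-X^*)/(2\mathrm{i})$. For Hermitian matrices, $X\succ Y$ ($X\succeq Y$) means that $X-Y$ is positive definite (semidefinite). The norm $\|\cdot\|$ is the 2-norm, and $\|x\|_X=\|X^{1/2}x\|$ for SPD $X$.

\section{The GSOR method and its error recurrence}\label{sec:method}

Fix an SPD matrix $P\in\R^{m\times m}$ and nonzero real numbers $\omega,\tau,\theta$. The GSOR method of \cite{HDOS} generates $w_k=(x_k,y_k,z_k)$ by
\begin{equation}\label{gsor}
\begin{aligned}
x_{k+1}&=x_k+\omega A^{-1}(f-Ax_k-B^Ty_k-C^Tz_k),\\
y_{k+1}&=y_k+\tau P^{-1}(Bx_{k+1}-g),\\
z_{k+1}&=z_k+\theta D^{-1}(Cx_{k+1}-Dz_k-h).
\end{aligned}
\end{equation}
Let $w=(x,y,z)$ be the solution of \eqref{sys}, and define the scaled errors
\[
\xi_k=A^{1/2}(x_k-x),\qquad \eta_k=P^{1/2}(y_k-y),\qquad \zeta_k=D^{1/2}(z_k-z).
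\]
We use the abbreviations
\begin{gather*}
\hB=P^{-1/2}BA^{-1/2},\qquad \hC=D^{-1/2}CA^{-1/2},\qquad M=\hB^T\hB,\qquad N=\hC^T\hC,\\
a=1-\omega,\qquad c=1-\theta .
\end{gather*}
Then \eqref{gsor} becomes
\begin{equation}\label{err}
\xi_{k+1}=a\xi_k-\omega(\hB^T\eta_k+\hC^T\zeta_k),\qquad
\eta_{k+1}=\eta_k+\tau\hB\xi_{k+1},\qquad
\zeta_{k+1}=c\zeta_k+\theta\hC\xi_{k+1}.
\end{equation}
Let $\cT$ be the matrix that maps $(\xi_k,\eta_k,\zeta_k)$ to $(\xi_{k+1},\eta_{k+1},\zeta_{k+1})$. It is similar to the iteration matrix of \eqref{gsor}. We call $\rho(\cT)$ the convergence factor and say that GSOR converges if $\rho(\cT)<1$. Note that $\hB\hB^T$ is similar to $P^{-1}S$, that $M$ has rank $m$, and that $\|M\|=\mu_{\max}$ and $\|N\|=\nu_{\max}$.

\section{Convergence analysis for GSOR}\label{sec:conv}

We follow the classical proof of the Ostrowski--Reich theorem for SOR \cite{Var}, which exhibits a quadratic form that does not increase along the iteration. Here the form is given by
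\[
H=\pmat{(\frac2\omega-1)I & -\hB^T & -\hC^T\\[2pt] -\hB & \frac2\tau I & 0\\[2pt] -\hC & 0 & (\frac2\theta-1)I}.
\]

\begin{lemma}\label{lem:energy}
Let $v=(\xi,\eta,\zeta)\in\C^{n+m+p}$ and $v'=\cT v=(\xi',\eta',\zeta')$. Then
\begin{equation}\label{energy}
v^*Hv-v'^*Hv'=\|\xi+\xi'\|^2+\|\zeta+\zeta'\|^2 .
\end{equation}
Moreover, $v'=-v$ implies $Hv=0$, and $\xi=\xi'=0$, $\zeta=0$ imply $v=0$.
\end{lemma}

\begin{proof}
The relations \eqref{err} are equivalent to
\begin{align*}
(\tfrac2\omega-1)(\xi'-\xi)+(\xi'+\xi)+2\hB^T\eta+2\hC^T\zeta&=0,\\
\tfrac2\tau(\eta'-\eta)-2\hB\xi'&=0,\\
(\tfrac2\theta-1)(\zeta'-\zeta)+(\zeta'+\zeta)-2\hC\xi'&=0 .
\end{align*}
Multiply these by $(\xi'+\xi)^*$, $(\eta'+\eta)^*$, and $(\zeta'+\zeta)^*$, respectively, add them, and take real parts. The terms containing $\hB$ sum to $2\operatorname{Re}(\eta^*\hB\xi-\eta'^*\hB\xi')$, and the terms containing $\hC$ combine in the same way. This gives \eqref{energy}.

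If $v'=-v$, the three equations read $-2Hv=0$. If $\xi=\xi'=0$ and $\zeta=0$, the first one gives $\hB^T\eta=0$, and $\eta=0$ because $\hB$ has full row rank.
\end{proof}

\begin{theorem}\label{thm:region}
Let $A$, $D$, and $P$ be SPD, let $B$ have full row rank, and let $\omega,\tau,\theta$ be nonzero reals. Then GSOR converges if and only if $0<\omega<2$, $\tau>0$, $0<\theta<2$, and
\begin{equation}\label{region}
\frac{2-\omega}{\omega}A\succ\frac\tau2B^TP^{-1}B+\frac{\theta}{2-\theta}C^TD^{-1}C .
\end{equation}
\end{theorem}

\begin{proof}
The last two diagonal blocks of $H$ are positive definite exactly when $\tau>0$ and $0<\theta<2$. In that case, their Schur complement is positive definite exactly when \eqref{region} holds, and \eqref{region} forces $0<\omega<2$. The stated conditions are therefore equivalent to $H\succ0$.

Suppose that $H\succ0$ and $\cT v=\lambda v$ with $v=(\xi,\eta,\zeta)\ne0$. By Lemma~\ref{lem:energy}, we have $\lambda\ne-1$, $(\xi,\zeta)\ne0$, and
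\[
(1-|\lambda|^2)\,v^*Hv=|1+\lambda|^2(\|\xi\|^2+\|\zeta\|^2)>0.
\]
Hence $|\lambda|<1$.

Conversely, suppose that $\rho(\cT)<1$. For any $v_0$, the sequence $v_k=\cT^kv_0$ tends to zero, and summing \eqref{energy} gives
\[
v_0^*Hv_0=\sum_{k\ge0}\big(\|\xi_k+\xi_{k+1}\|^2+\|\zeta_k+\zeta_{k+1}\|^2\big)\ge0 .
\]
If the sum vanishes, then $\xi_k=(-1)^k\xi_0$ and $\zeta_k=(-1)^k\zeta_0$. Both sequences tend to zero, so both are identically zero, and Lemma~\ref{lem:energy} gives $v_0=0$. Thus $H\succ0$.
\end{proof}

\begin{remark}
For $\tau>0$ and $0<\theta<2$, the exact range of $\omega$ is
\[
0<\omega<\frac{2}{1+\big\|\frac\tau2M+\frac{\theta}{2-\theta}N\big\|}.
\]
The first condition in \eqref{old} results from applying the triangle inequality to the norm. It is therefore strictly more restrictive unless $M$ and $N$ have a common eigenvector for their largest eigenvalues. For example, if $BA^{-1}C^T=0$, the norm is the maximum of the two terms that \eqref{old} adds. The upper bound on $\tau$ in \eqref{old} is redundant, because the first condition implies $\tau\mu_{\max}<4/\omega-2<4/\omega+4/\theta-4$.
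\end{remark}

\section{The convergence factor and the optimal parameters}\label{sec:opt}

\subsection{A criterion for a single system}

For positive parameters and $\lambda\in\C\setminus\{0,c\}$, define
\begin{equation}\label{R}
R(\lambda)=\frac{(\lambda-1)(\lambda-a)}{\omega\lambda}\,I+\tau M+\frac{\theta(\lambda-1)}{\lambda-c}\,N .
\end{equation}

\begin{lemma}\label{lem:R}
Let $\omega,\tau,\theta>0$. The number $1$ is not an eigenvalue of $\cT$. A number $\lambda\notin\{0,1,c\}$ is an eigenvalue of $\cT$ if and only if $R(\lambda)$ is singular. Moreover, with
\[
Q(\lambda)=\frac1\omega\Big(1-\frac{a}{|\lambda|^2}\Big)I+\frac{\theta^2}{|\lambda-c|^2}N,
\]
we have $\im R(\lambda)=(\im\lambda)\,Q(\lambda)$, and $R'(\lambda)=Q(\lambda)$ for real $\lambda$.
\end{lemma}

\begin{proof}
If $\cT v=v$, then \eqref{energy} gives $\xi=0$ and $\zeta=0$, so $v=0$ by Lemma~\ref{lem:energy}. For $\lambda\notin\{0,1,c\}$, the equation $\cT v=\lambda v$ is equivalent to
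\[
\eta=\frac{\tau\lambda}{\lambda-1}\hB\xi,\qquad
\zeta=\frac{\theta\lambda}{\lambda-c}\hC\xi,\qquad
(\lambda-a)\xi+\omega(\hB^T\eta+\hC^T\zeta)=0 .
\]
Substituting the first two relations into the third and multiplying by $(\lambda-1)/(\omega\lambda)$ gives $R(\lambda)\xi=0$. The remaining claims follow from
\[
R(\lambda)=\frac1\omega\Big(\lambda+\frac a\lambda-1-a\Big)I+\tau M+\Big(\theta-\frac{\theta^2}{\lambda-c}\Big)N. \qedhere
\]
\end{proof}

The elimination above is the one used in \cite{HDOS}, where the resulting equation is reduced to a scalar cubic. We keep it in matrix form. The formula for $\im R$ shows that nonreal eigenvalues satisfy $|\lambda|^2\le1-\omega$. This is an instance of a known bound for block triangular preconditioners; see Simoncini \cite{Sim}.

For $0<r<1$ with $|a|\le r^2$ and $|c|<r$, we introduce the positive numbers
\begin{equation}\label{ag}
\alpha_\pm=\frac{(1\pm r)(r\pm a)}{\omega r},\qquad
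\gamma_\pm=\frac{\theta(1\pm r)}{r\pm c}.
\end{equation}

\begin{theorem}\label{thm:rate}
Let $A$, $D$, and $P$ be SPD, and let $B$ have full row rank. Assume that $0<r<1$, $|1-\omega|\le r^2$, $|1-\theta|<r$, and $\tau>0$. Then $\rho(\cT)\le r$ if and only if
\begin{align}
\tau B^TP^{-1}B+\gamma_+C^TD^{-1}C&\preceq\alpha_+A,\label{U}\\
\tau B\big(\alpha_-A+\gamma_-C^TD^{-1}C\big)^{-1}B^T&\succeq P.\label{L}
\end{align}
\end{theorem}

\begin{proof}
The function $R$ is defined for $|\lambda|\ge r$, and $Q(\lambda)\succ0$ for $|\lambda|>r$. If $|\lambda|>r$ and $\lambda$ is not real, then $\im R(\lambda)$ is definite, so $R(\lambda)$ is nonsingular. By Lemma~\ref{lem:R}, $\rho(\cT)\le r$ holds exactly when $R(\lambda)$ is nonsingular on $(-\infty,-r)\cup(r,1)\cup(1,\infty)$.

For real $\lambda$, let $\ell_1(\lambda)\ge\dots\ge\ell_n(\lambda)$ be the eigenvalues of the symmetric matrix $R(\lambda)$. Since $R'=Q$, each $\ell_j$ is continuous and strictly increasing on $(-\infty,-r]$ and on $[r,\infty)$.

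First consider $\lambda<-r$. Every $\ell_j(\lambda)$ tends to $-\infty$ as $\lambda\to-\infty$. Hence no $\ell_j$ vanishes on $(-\infty,-r)$ if and only if
\[
R(-r)=-\alpha_+I+\tau M+\gamma_+N\preceq0 .
\]
This is \eqref{U}.

Next consider $\lambda>r$. Because $R(1)=\tau M$, we have $\ell_j(1)>0$ for $j\le m$ and $\ell_j(1)=0$ for $j>m$. Thus no $\ell_j$ vanishes on $(1,\infty)$, and no $\ell_j$ with $j>m$ vanishes on $(r,1)$. The functions $\ell_1,\dots,\ell_m$ have no zero in $(r,1)$ if and only if $\ell_m(r)\ge0$, that is, $R(r)$ has at least $m$ nonnegative eigenvalues.

Put $K=\alpha_-I+\gamma_-N\succ0$. Then $R(r)=\tau\hB^T\hB-K$ is congruent to $\tau K^{-1/2}\hB^T\hB K^{-1/2}-I$. The $m$ largest eigenvalues of the latter matrix are the eigenvalues of $\tau\hB K^{-1}\hB^T-I$. By Sylvester's law of inertia, $\ell_m(r)\ge0$ is equivalent to $\tau\hB K^{-1}\hB^T\succeq I$, which is \eqref{L}.
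\end{proof}

\subsection{The worst-case convergence factor}

Fix $0<\mu_1\le\mu_2$ and $\nu>0$. Let $\cK=\cK(\mu_1,\mu_2,\nu)$ be the set of all $(A,B,C,D,P)$, of any dimensions, that satisfy our standing assumptions and
\begin{equation}\label{class}
\mu_1P\preceq BA^{-1}B^T\preceq\mu_2P,\qquad CA^{-1}C^T\preceq\nu D .
\end{equation}
The worst-case convergence factor is
\[
\varrho(\omega,\tau,\theta)=\sup_{\cK}\rho(\cT).
\]
One member of $\cK$ turns out to be extremal for all parameters at once. It is
\begin{equation}\label{test}
A=P=I_3,\quad D=I_2,\quad B=\diag(\sqrt{\mu_1},\sqrt{\mu_2},\sqrt{\mu_1}),\quad
C=\sqrt\nu\pmat{1&0&0\\0&1&0}.
\end{equation}
We denote its matrix $\cT$ by $\cT_0$.

\begin{theorem}\label{thm:worst}
For nonzero reals $\omega,\tau,\theta$ and $0<r<1$, the following statements are equivalent.
\begin{enumerate}
\item[\rm(i)] $\varrho(\omega,\tau,\theta)\le r$.
\item[\rm(ii)] $\rho(\cT_0)\le r$.
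\item[\rm(iii)] $|1-\omega|\le r^2$, $|1-\theta|<r$, and
\begin{equation}\label{scalar}
\alpha_-+\gamma_-\nu\le\tau\mu_1,\qquad \tau\mu_2\le\alpha_+-\gamma_+\nu .
\end{equation}
\end{enumerate}
In particular, $\varrho(\omega,\tau,\theta)=\rho(\cT_0)$ whenever either number is less than one.
\end{theorem}

\begin{proof}
Clearly (i) implies (ii). Assume (iii). Then $\tau>0$, and for every member of $\cK$,
\[
\tau M+\gamma_+N\preceq(\tau\mu_2+\gamma_+\nu)I\preceq\alpha_+I,\qquad
\tau\hB(\alpha_-I+\gamma_-N)^{-1}\hB^T\succeq\frac{\tau\mu_1}{\alpha_-+\gamma_-\nu}I\succeq I .
\]
Theorem~\ref{thm:rate} gives (i).

Now assume (ii). By Theorem~\ref{thm:region}, the parameters are positive and $|c|<1$. For the data \eqref{test}, the recurrence \eqref{err} decouples by coordinates. The third coordinates of $\xi$ and $\eta$ evolve by a $2\times2$ matrix with determinant $a$, so $|a|\le r^2$. The first coordinates of $\xi,\eta,\zeta$ evolve by a $3\times3$ matrix with characteristic polynomial
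\[
\pi(\lambda)=(\lambda-1)(\lambda-a)(\lambda-c)+\omega\tau\mu_1\lambda(\lambda-c)+\omega\theta\nu\lambda(\lambda-1).
\]
We have $\pi(1)=\omega\tau\theta\mu_1>0$ and $\pi(c)=-\omega\theta^2\nu c$. Hence $\pi$ has a root in $(c,1)$ if $c>0$, and a root in $(-\infty,c)$ if $c<0$. It follows that $|c|<r$, which is also true if $c=0$.

Theorem~\ref{thm:rate} therefore applies to \eqref{test}. The first diagonal entry of \eqref{L} and the second diagonal entry of \eqref{U} give \eqref{scalar}.
\end{proof}

\subsection{The optimal parameters}

\begin{theorem}\label{thm:opt}
Let $0<\mu_1\le\mu_2$ and $\nu>0$, and define $r_*$, $\omega_*$, $\tau_*$, $\theta_*$ by \eqref{rstar} and \eqref{parstar}. Then $0<r_*<1$, and GSOR with these parameters satisfies $\rho(\cT)\le r_*$ for every member of $\cK(\mu_1,\mu_2,\nu)$, with equality for \eqref{test}. For every other triple of nonzero real parameters, $\rho(\cT_0)>r_*$. Thus $(\omega_*,\tau_*,\theta_*)$ is the unique minimizer of $\varrho$, and the minimum is $r_*$.
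\end{theorem}

\begin{proof}
Put $\sigma=\sqrt{1+2\nu}>1$ and
\[
\psi(r)=1+r^2-2\rho_0r-\sigma(1-r^2).
\]
This is a convex quadratic with $\psi(0)<0<\psi(1)$, and its positive root is $r_*$. Hence $0<r_*<1$, and $\psi<0$ on $(0,r_*)$.

Fix $0<r<1$, and let $\omega,\theta$ satisfy $|a|\le r^2$ and $|c|<r$. Some $\tau$ satisfies \eqref{scalar} if and only if
\[
\Delta:=(\alpha_+-\kappa\alpha_-)-\nu(\gamma_++\kappa\gamma_-)\ge0,
\]
and this $\tau$ is unique if $\Delta=0$. The first bracket depends only on $\omega$ and the second only on $\theta$, so we can maximize $\Delta$ in two separate steps.

From \eqref{ag},
\[
\alpha_+=\frac{1+r}{r}\Big(\frac{1+r}{\omega}-1\Big),\qquad
\alpha_-=\frac{1-r}{r}\Big(1-\frac{1-r}{\omega}\Big).
\]
Thus $\alpha_+$ is strictly decreasing in $\omega$, and $\alpha_-$ is strictly increasing. Since $\omega\ge1-r^2$, we obtain
\begin{equation}\label{alphab}
\alpha_+\le\frac1q,\qquad \alpha_-\ge q,\qquad\text{where } q=\frac{1-r}{1+r},
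\end{equation}
and in both cases equality holds exactly when $\omega=1-r^2$. Also,
\begin{equation}\label{gammainv}
\frac1{\gamma_+}=\frac1\theta-\frac1{1+r},\qquad
\frac1{\gamma_-}=\frac1{1-r}-\frac1\theta .
\end{equation}
The sum of these two numbers is $2r/(1-r^2)$, whatever the value of $\theta$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{gammab}
\gamma_++\kappa\gamma_-\ge(1+\sqrt\kappa)^2\,\frac{1-r^2}{2r},
\end{equation}
with equality exactly when $\gamma_+=\sqrt\kappa\,\gamma_-$.

Next we use the identities
\begin{gather*}
(1+r)^2-\kappa(1-r)^2=(1+\sqrt\kappa)^2(r-\rho_0)(1-\rho_0r),\\
4r(r-\rho_0)(1-\rho_0r)=(1+r^2-2\rho_0r)^2-(1-r^2)^2 .
\end{gather*}
Together with \eqref{alphab} and \eqref{gammab}, they yield
\begin{equation}\label{Deltab}
\begin{aligned}
\Delta&\le(1+\sqrt\kappa)^2\Big[\frac{(r-\rho_0)(1-\rho_0r)}{1-r^2}-\nu\frac{1-r^2}{2r}\Big]\\
&=\frac{(1+\sqrt\kappa)^2}{4r(1-r^2)}\Big[(1+r^2-2\rho_0r)^2-\sigma^2(1-r^2)^2\Big].
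\end{aligned}
\end{equation}
Because $1+r^2-2\rho_0r>0$, the right-hand side has the sign of $\psi(r)$. For $r<r_*$, statement (iii) of Theorem~\ref{thm:worst} therefore fails for all parameters. Hence $\rho(\cT_0)\ge r_*$ for all parameters.

Now take $r=r_*$. Then $\Delta\le0$, and (iii) holds exactly when $\omega=1-r^2$, $|c|<r$, $\gamma_+=\sqrt\kappa\,\gamma_-$, and both inequalities in \eqref{scalar} are equalities. The equation $\gamma_+=\sqrt\kappa\,\gamma_-$ reads $(1+r)(r-c)=\sqrt\kappa(1-r)(r+c)$. Its only solution is
\begin{equation}\label{cstar}
c=\frac{r(r-\rho_0)}{1-\rho_0r}=\frac{\sigma-1}{\sigma+1},
\end{equation}
where the second equality uses $\sigma=(1+r^2-2\rho_0r)/(1-r^2)$. This value is admissible, because $c>0$ and
\begin{equation}\label{rminusc}
r-c=\frac{r(1-r)(1+\rho_0)}{1-\rho_0r}>0 .
\end{equation}
It corresponds to $\theta=2/(1+\sigma)=\theta_*$.

Finally, \eqref{scalar} becomes $\tau\mu_1=q+\gamma_-\nu$ and $\tau\mu_2=1/q-\sqrt\kappa\,\gamma_-\nu$. These equations are consistent because $\Delta=0$. Eliminating $\gamma_-$ gives
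\begin{equation}\label{qeq}
\tau\sqrt{\mu_1\mu_2}\,(1+\sqrt\kappa)=\frac1q+\sqrt\kappa\,q
=(1+\sqrt\kappa)\frac{1+r^2-2\rho_0r}{1-r^2}=(1+\sqrt\kappa)\sigma ,
\end{equation}
so $\tau=\tau_*$. Thus (iii) holds with $r=r_*$ for the triple \eqref{parstar} and for no other. Theorem~\ref{thm:worst} completes the proof.
\end{proof}

\begin{corollary}\label{cor:order}
Under the assumptions of Theorem~\ref{thm:opt},
\[
\tfrac14(1+\sqrt\kappa)\sqrt{1+2\nu}\le\frac1{1-r_*}\le(1+\sqrt\kappa)\sqrt{1+2\nu}.
\]
In contrast, suppose that $\varrho(\omega,\tau,\theta)\le r<1$. If $\omega=1$, then $1/(1-r)\ge\kappa(1+\nu)/2$. If $\theta=1$, then $1/(1-r)>1+\nu$.
\end{corollary}

\begin{proof}
By \eqref{cstar}, $r_*>\rho_0$. For $r=r_*$, this gives $\sqrt\kappa\,q<1<1/q$, so \eqref{qeq} places $1/q$ between $\frac12(1+\sqrt\kappa)\sigma$ and $(1+\sqrt\kappa)\sigma$. The first claim follows from $1/(1-r)=1/(q(1+r))$.

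If $\omega=1$, then $\alpha_\pm=1\pm r$. From $\Delta\ge0$ and \eqref{gammab} we get $2\ge1+r\ge\kappa(1-r)+\nu\kappa(1-r)$. If $\theta=1$, then $\gamma_+=(1+r)/r$. By \eqref{scalar} and \eqref{alphab}, $\gamma_+\nu<1/q$, which means $\nu(1-r)<r$.
\end{proof}

\begin{remark}
As $\nu\to0$, we have $r_*\to\rho_0$, $\omega_*\to1-\rho_0^2$, and $\tau_*\to1/\sqrt{\mu_1\mu_2}$. These limits are the optimal values of Bai, Parlett, and Wang \cite{BPW}. For every $\nu>0$, the parameter $\theta_*$ is less than one and does not depend on $\mu_1$ or $\mu_2$.
\end{remark}

\begin{remark}
The small size of \eqref{test} plays no role. Appending decoupled coordinates within $\cK$, for instance zero columns in $B$ and $C$ with an identity block in $A$, keeps $\cT_0$ as a diagonal block of $\cT$. Extremal systems therefore exist for all $n\ge m\ge3$ and $p\ge2$.
\end{remark}

\begin{remark}\label{rem:lmi}
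A particular system may admit a factor below $r_*$, and Theorem~\ref{thm:rate} can be used to look for one. Fix $r$ and consider parameters that satisfy the hypotheses of that theorem. Lowering $\omega$ to $1-r^2$ preserves \eqref{U} and \eqref{L}, by \eqref{alphab}, so this value may always be used. By Schur complements and the Woodbury formula, the two conditions then become
\[
\pmat{q^{-1}A & B^T & C^T\\ B & \tau^{-1}P & 0\\ C & 0 & \gamma_+^{-1}D}\succeq0,\qquad
\frac1q\pmat{B\\C}A^{-1}\pmat{B\\C}^T\succeq\pmat{\tau^{-1}P&0\\0&-\gamma_-^{-1}D}.
\]
By \eqref{gammainv}, these are linear matrix inequalities in the two unknowns $1/\tau$ and $1/\theta$.
\end{remark}

\section{An error bound for the optimal parameters}\label{sec:norm}

The matrix $\cT$ is generally not normal, so its spectral radius alone does not bound the iteration count uniformly over $\cK$. We now prove such a bound. The idea is to compare GSOR with the second-order Richardson method, whose error is expressed through Chebyshev polynomials \cite{GV}. Because $M$ and $N$ need not commute, we replace diagonalization by the following standard form of the Nevanlinna representation theorem; see \cite{GT}.

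\begin{lemma}\label{lem:nev}
Let $J\subset\R$ be compact, and let $\Phi:\C\setminus J\to\C^{n\times n}$ be holomorphic. Assume that $\Phi(\bar s)=\Phi(s)^*$, that $\im\Phi(s)\preceq0$ for $\im s>0$, and that $s\Phi(s)\to I$ as $s\to\infty$. Then there is a measure $\Sigma$ on $J$, with Hermitian positive semidefinite values and $\Sigma(J)=I$, such that $\Phi(s)=\int_J(s-t)^{-1}\,d\Sigma(t)$.
\end{lemma}

We measure the error by $E_k=\|x_k-x\|_A+\|y_k-y\|_S+\|z_k-z\|_D$, where $S=BA^{-1}B^T$.

\begin{theorem}\label{thm:norm}
Let $0<\mu_1\le\mu_2$ and $\nu>0$. For every member of $\cK(\mu_1,\mu_2,\nu)$ and every starting point, GSOR with the parameters \eqref{parstar} satisfies
\[
E_k\le\frac{28\,(k+1)\,r_*^{\,k-1}}{(1-r_*)^3}\,E_0\qquad(k\ge1).
\]
\end{theorem}

\begin{proof}
Write $r=r_*$ and $\delta=1-r$, so that $a=r^2$, $\delta\le\omega\le1$, and $0<c<r$. With $u_k=\hB^T\eta_k$, we have $E_k=\|\xi_k\|+\|u_k\|+\|\zeta_k\|$.

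The right-hand side of \eqref{Deltab} vanishes at $r_*$, so $\nu\omega^2=2r(r-\rho_0)(1-\rho_0r)\le2r^2$. By \eqref{cstar}, $\theta=\omega/(1-\rho_0r)\ge\omega$. Using \eqref{rminusc}, we obtain
\begin{equation}\label{consts}
\|\hC\|\le\sqrt\nu\le\frac{\sqrt2}{\delta},\qquad
\frac{\omega\sqrt\nu}{r-c}\le\frac{\theta\sqrt\nu}{r-c}=\frac{\omega\sqrt\nu}{r\delta(1+\rho_0)}\le\frac{\sqrt2}{\delta}.
\end{equation}

\emph{Step 1: a representation of $R^{-1}$.}
The map $s=\lambda+r^2/\lambda$ takes $\{|\lambda|>r\}$ conformally onto $\C\setminus[-2r,2r]$. It preserves the sign of the imaginary part and sends $1$ to $1+r^2$. Define $\Phi(s)=(\omega R(\lambda))^{-1}$. By Theorem~\ref{thm:opt} and Lemma~\ref{lem:R}, $\Phi$ is holomorphic outside $J=[-2r,2r]\cup\{1+r^2\}$. We have
\[
\omega R(\lambda)=(s-1-r^2)I+\omega\tau M+\frac{\omega\theta(\lambda-1)}{\lambda-c}N,
\]
so $s\Phi(s)\to I$ and $\Phi(\bar s)=\Phi(s)^*$. For $\im s>0$, Lemma~\ref{lem:R} gives $\im\Phi=-\omega\,\Phi^*(\im R)\Phi\preceq0$. By Lemma~\ref{lem:nev},
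\[
\Phi(s)=\int_{[-2r,2r]}\frac{d\Sigma(t)}{s-t}+\frac{W}{s-1-r^2},\qquad 0\preceq W\preceq I,\quad \Sigma([-2r,2r])\preceq I .
\]
Multiply $\omega R(\lambda)\Phi(s)=I$ by $s-1-r^2$ and let $\lambda\to1$. This gives $MW=0$. Hence $\hB W=0$, and since $W$ is Hermitian, $Wu_0=0$.

Let $U_k$ be the Chebyshev polynomials of the second kind. They satisfy $|U_k|\le k+1$ on $[-1,1]$ and $\lambda/(s-t)=\sum_{k\ge0}r^kU_k(t/(2r))\lambda^{-k}$ for $|t|\le2r$. Since $s-1-r^2=(\lambda-1)(\lambda-r^2)/\lambda$, we conclude that
\begin{equation}\label{G}
\lambda\Phi(s)=G(\lambda)+\frac{\lambda^2W}{(\lambda-1)(\lambda-r^2)},\qquad
G(\lambda)=\sum_{k\ge0}G_k\lambda^{-k},\quad\|G_k\|\le(k+1)r^k .
\end{equation}

\emph{Step 2: the bound for $\xi_k$.}
For large $|\lambda|$, let $X(\lambda)=\sum_{k\ge0}\xi_{k+1}\lambda^{-k}$. The last two relations in \eqref{err} give
\[
\sum_{k\ge0}\eta_k\lambda^{-k}=\frac{\lambda\eta_0+\tau\hB X}{\lambda-1},\qquad
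\sum_{k\ge0}\zeta_k\lambda^{-k}=\frac{\lambda\zeta_0+\theta\hC X}{\lambda-c}.
\]
Substituting these into the first relation and multiplying by $\lambda-1$, we find
\[
\omega R(\lambda)X=(\lambda-1)V-\omega\lambda u_0,\qquad
V(\lambda)=r^2\xi_0-\frac{\omega\lambda}{\lambda-c}\hC^T\zeta_0 .
\]
By \eqref{G} and $Wu_0=0$,
\begin{equation}\label{X}
X=G(\lambda)\big[(1-\lambda^{-1})V-\omega u_0\big]+\frac{\lambda}{\lambda-r^2}WV .
\end{equation}

For a series $F=\sum_{k\ge0}F_k\lambda^{-k}$, put $|F|_r=\sum_{k\ge0}\|F_k\|r^{-k}$. The coefficient of $\lambda^{-k}$ in $GF$ has norm at most $(k+1)r^k|F|_r$. In $\lambda F/(\lambda-r^2)$, it has norm at most $r^k|F|_r$. Also, $|(1-\lambda^{-1})F|_r\le(1+1/r)|F|_r$. By \eqref{consts},
\[
|V|_r\le r^2\|\xi_0\|+\frac{r\omega\sqrt\nu}{r-c}\|\zeta_0\|\le\frac{\sqrt2\,r}{\delta}\big(\|\xi_0\|+\|\zeta_0\|\big).
\]
Comparing coefficients in \eqref{X} and using $2+1/r\le3/r$, we get
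\begin{equation}\label{xib}
\|\xi_{k+1}\|\le(k+1)r^k\Big[\frac3r|V|_r+\|u_0\|\Big]\le\frac{3\sqrt2}{\delta}(k+1)r^kE_0\qquad(k\ge0).
\end{equation}

\emph{Step 3: the bounds for $\zeta_k$ and $u_k$.}
Let $k\ge1$. We have $\zeta_k=c^k\zeta_0+\theta\sum_{j=1}^kc^{k-j}\hC\xi_j$ and $\sum_{j=1}^kc^{k-j}r^{j-1}\le r^k/(r-c)$. With \eqref{consts} and \eqref{xib}, this gives
\[
\|\zeta_k\|\le\Big(1+\frac{6k}{\delta^2}\Big)r^kE_0\le\frac{6}{\delta^2}(k+1)r^kE_0 .
\]
The first relation in \eqref{err} reads $u_k=(r^2\xi_k-\xi_{k+1})/\omega-\hC^T\zeta_k$. Therefore
\[
\|u_k\|\le\Big(\frac{6\sqrt2}{\delta^2}+\frac{6\sqrt2}{\delta^3}\Big)(k+1)r^kE_0\le\frac{12\sqrt2}{\delta^3}(k+1)r^kE_0 .
\]
Adding the three bounds proves the theorem, because $3\sqrt2+6+12\sqrt2<28$.
\end{proof}

\begin{remark}
By Theorem~\ref{thm:norm} and Corollary~\ref{cor:order}, for $0<\varepsilon<1$ the bound $E_k\le\varepsilon E_0$ is reached after
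\[
O\Big(\sqrt{\kappa(1+\nu)}\,\log\frac{2\kappa(1+\nu)}{\varepsilon}\Big)
\]
steps, with an absolute implied constant. For comparison, eliminating $z$ and scaling turns \eqref{sys} into a linearly constrained quadratic program. Its Hessian $I+N$ has condition number at most $1+\nu$, and $\hB\hB^T$ has condition number at most $\kappa$. The square root of the product of these two condition numbers also appears in the lower bound of Salim, Condat, Kovalev, and Richt\'arik \cite{SCKR} for first-order methods under affine constraints. Our own optimality statement concerns GSOR only.
\end{remark}

\section{Numerical examples}\label{sec:num}

We evaluate the formulas with the spectral data reported in \cite{HDOS}. We have not run new experiments.

For the liquid crystal problem, \cite{HDOS} takes $P=S$ and reports $\nu_{\max}=0.1750$. We therefore set $\mu_1=\mu_2=1$ and $\nu=0.175$. Whenever $\kappa=1$, \eqref{rstar} and \eqref{parstar} give $\omega_*=\theta_*$. The table lists the worst-case factors from Theorem~\ref{thm:worst} for the four triples tried in \cite{HDOS} and for the optimal triple. Its last column quotes the iteration counts of \cite{HDOS} for $n=3069$.
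\begin{center}
\begin{tabular}{|c|c|c|}
\hline
$(\omega,\tau,\theta)$ & $\varrho(\omega,\tau,\theta)$ & Iterations in \cite{HDOS}\\ \hline
$(1,1,1)$ & $0.51$ & $24$\\
$(0.9,0.8,1)$ & $0.38$ & $16$\\
$(0.95,0.95,0.95)$ & $0.35$ & $15$\\
$(0.95,1,0.95)$ & $0.33$ & $14$\\ \hline
$(\omega_*,\tau_*,\theta_*)\approx(0.925,1.162,0.925)$ & $0.27$ & not tested\\ \hline
\end{tabular}
\end{center}
The worst-case factors rank the four tested triples in the same order as the observed counts.

For the Stokes--Darcy problem, the reported value $\nu_{\max}=1.0057$ gives $\theta_*\approx0.731$ for every choice of $P$. The other two parameters require bounds on the spectrum of $P^{-1}S$, which are not listed in \cite{HDOS}.

\section{Conclusions}\label{sec:con}

For systems \eqref{sys} with $A$ and $D$ SPD and $B$ of full row rank, the convergence region of GSOR is described exactly by sign conditions and one matrix inequality. Under the spectral bounds \eqref{class}, the unique worst-case optimal parameters are \eqref{parstar}, and the optimal factor is \eqref{rstar}. This factor also governs the error at every step, independently of the dimensions. The parameters require only bounds on three extreme eigenvalues. They need not be optimal for each individual system, for which Remark~\ref{rem:lmi} offers a finer test. We have assumed exact solves with $A$, $P$, and $D$, and the corresponding optimum for inexact solves is not treated here.

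\begin{thebibliography}{99}

\bibitem{BPW} Z.-Z. Bai, B. N. Parlett, and Z.-Q. Wang, \emph{On generalized successive overrelaxation methods for augmented linear systems}, Numer. Math., 102 (2005), pp.~1--38.

\bibitem{BW} Z.-Z. Bai and Z.-Q. Wang, \emph{On parameterized inexact Uzawa methods for generalized saddle point problems}, Linear Algebra Appl., 428 (2008), pp.~2900--2932.

\bibitem{BB18} F. P. A. Beik and M. Benzi, \emph{Iterative methods for double saddle point systems}, SIAM J. Matrix Anal. Appl., 39 (2018), pp.~902--921.

\bibitem{BB19} M. Benzi and F. P. A. Beik, \emph{Uzawa-type and augmented Lagrangian methods for double saddle point systems}, in Structured Matrices in Numerical Linear Algebra, Springer, Cham, 2019, pp.~215--236.

\bibitem{BG} S. Bradley and C. Greif, \emph{Classification of double saddle-point systems}, arXiv:2605.14157, 2026.

\bibitem{BPV} J. H. Bramble, J. E. Pasciak, and A. T. Vassilev, \emph{Analysis of the inexact Uzawa algorithm for saddle point problems}, SIAM J. Numer. Anal., 34 (1997), pp.~1072--1092.

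\bibitem{CMX} M. Cai, M. Mu, and J. Xu, \emph{Preconditioning techniques for a mixed Stokes/Darcy model in porous media applications}, J. Comput. Appl. Math., 233 (2009), pp.~346--355.

\bibitem{GT} F. Gesztesy and E. Tsekanovskii, \emph{On matrix-valued Herglotz functions}, Math. Nachr., 218 (2000), pp.~61--138.

\bibitem{GV} G. H. Golub and R. S. Varga, \emph{Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods, Parts I and II}, Numer. Math., 3 (1961), pp.~147--168.

\bibitem{HDOS} N. Huang, Y.-H. Dai, D. Orban, and M. A. Saunders, \emph{On GSOR, the generalized successive overrelaxation method for double saddle-point problems}, SIAM J. Sci. Comput., 45 (2023), doi:10.1137/22M1515884. Statements and data are quoted from the preprint arXiv:2208.07499.

\bibitem{MSA} M. Makhdomi, D. K. Salkuyeh, and M. Ahmadnasab, \emph{A block preconditioner with two parameters for double saddle point systems in liquid crystal director modeling}, arXiv:2608.09603, 2026.

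\bibitem{Not} Y. Notay, \emph{Convergence of some iterative methods for symmetric saddle point linear systems}, SIAM J. Matrix Anal. Appl., 40 (2019), pp.~122--146.

\bibitem{RG} A. Ramage and E. C. Gartland, Jr., \emph{A preconditioned nullspace method for liquid crystal director modeling}, SIAM J. Sci. Comput., 35 (2013), pp.~B226--B247.

\bibitem{SCKR} A. Salim, L. Condat, D. Kovalev, and P. Richt\'arik, \emph{An optimal algorithm for strongly convex minimization under affine constraints}, in Proceedings of AISTATS, 2022; arXiv:2102.11079.

\bibitem{Sim} V. Simoncini, \emph{Block triangular preconditioners for symmetric saddle-point problems}, Appl. Numer. Math., 49 (2004), pp.~63--80.

\bibitem{Var} R. S. Varga, \emph{Matrix Iterative Analysis}, 2nd ed., Springer, Berlin, 2000.

\bibitem{Zul} W. Zulehner, \emph{Analysis of iterative methods for saddle point problems: a unified approach}, Math. Comp., 71 (2002), pp.~479--505.

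\end{thebibliography}

\end{document}
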